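# A Joint Uncertainty Set with the Asymptotically Optimal Turnover–Regret Trade-off for Long-Only Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu [10] observed in experiments that the robust portfolio based on his "joint" ellipsoidal uncertainty set trades much less than the one based on the "separable" set of Goldfarb and Iyengar [6]. We ask how little a portfolio can trade when the market is unchanged and only the estimation window is new, and what this costs in risk-adjusted return. We consider long-only portfolios computed from one window of $p$ observations of a Gaussian factor model with $n$ assets, bounded loadings and known factor and residual covariances. We let $n\to\infty$ with $p\gg\log^2n$, under a regularity condition on the residual variances and, for a risk-averse investor, with $p\le n^{2-c}$ for some $c>0$. For every fixed bound in $(0,2)$ on the worst-case expected turnover, we find the smallest worst-case regret, including its leading constant. We show that it is attained by a robust portfolio for a new joint uncertainty set, which has any desired confidence level and leads to a cone programming problem. In contrast, the worst-case turnover tends to its maximum possible value for the separable set and, already with equal residual variances, for the joint ellipsoidal set.

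**Key words:** Robust optimization, portfolio selection, turnover, minimax regret, cone programming, linear regression.

**MSC 2020 subject classification.** Primary: 91G10; secondary: 90C17, 62C20.

## 1 Introduction

The mean-variance model of Markowitz [12] needs parameters that must be estimated. Each time they are re-estimated the optimal portfolio moves, and the investor pays for trades that may reflect only sampling error. Reducing this sensitivity is one of the main purposes of robust portfolio selection.

For a factor model of asset returns, Goldfarb and Iyengar [6] built a "separable" uncertainty set from confidence regions for the individual assets. Lu [10] (see also [11]) replaced it by a "joint" ellipsoid, and he solved the resulting robust maximum risk-adjusted return (RAR) problem by cone programming. He measured transaction cost by the $\ell_1$ distance between portfolios computed from consecutive disjoint windows, and found it much smaller for the joint set. This raises the question of how far the design of the uncertainty set can go in reducing turnover. A constant portfolio has no turnover, so the answer must be a trade-off with *regret*, the expected RAR lost relative to the best portfolio for the true market.

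Related questions have been studied in learning theory. For a risk-neutral investor, a portfolio is a randomized choice among $n$ alternatives. Half of its expected turnover is then the total variation indistinguishability of Kalavasis et al. [9], which is closely tied to replicability [8, 3]. For bounded rewards, accuracy $R$ and replicability parameter $\rho$, Hopkins et al. [7] (see also [1]) showed that $O(\log^3n/(\rho^2R^2))$ samples per alternative suffice at a constant failure probability. A lower bound of order $\log^2n/(R^2\rho\log(1/\rho))$ for Bernoulli rewards was recently given in [17], following related bounds of Bun et al. [3]. Thus the scale $\log^2n$ is known for selection problems. In addition, Epasto et al. [5] determined several trade-offs between accuracy and smoothness of soft-max maps up to constant factors. These results do not identify a leading constant or a rule attaining it, and they do not cover risk aversion or estimated loadings.

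In this paper, we determine the trade-off for large Gaussian factor markets, over all long-only rules that use a single window. Let $\theta$ be the risk aversion, $\sigma$ the bound on residual volatilities and $L$ the bound on factor volatilities of the assets. Under Assumption A of Section 2, we show that the smallest worst-case regret compatible with worst-case turnover $\alpha\in(0,2)$ is

$$
\frac{1+o(1)}{b}\;\sigma\sqrt{\frac{1+4\theta^2L^2}{p}}\;\log\frac{n}{1+\theta\sqrt p},
\qquad\text{where}\quad \frac2b\int_0^b\operatorname{erf}\Big(\frac\beta2\Big)\,d\beta=\alpha. \tag{1}
$$

We construct a joint uncertainty set whose robust portfolio attains (1). It is built from an average of exponential certainty equivalents, a class of functionals studied for other purposes by Mu et al. [14]. The averaging matters. A single entropy penalty, as in maximum entropy portfolios [2] and the exponential mechanism [13], has asymptotically at least twice the optimal regret when $\theta=0$ and the residual variances are equal.

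We also examine the two earlier sets under the same assumption. The worst-case turnover for the separable set tends to 2, which means that the whole portfolio is replaced. With equal residual variances and $m$ factors, the turnover for the ellipsoid is asymptotically at most $2/\sqrt{\pi m}$ in the market with zero means and loadings, in line with Lu's experiments. Its worst-case turnover nevertheless tends to 2, and its worst-case regret exceeds (1) by a power of $n$.

The rest of the paper is arranged as follows. In Section 2, we define turnover and regret and study the separable and ellipsoidal sets. In Section 3, we introduce the new set and derive its cone programming reformulation. In Section 4, we bound the turnover and regret of its robust portfolio. In Section 5, we prove the matching lower bound. Section 6 contains some concluding remarks.

## 2 Factor model, turnover and regret

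In this section, we first describe the model and our two performance measures. Then we review the uncertainty sets of [6] and [10] and study their robust portfolios.

The returns of $n$ assets are independent across periods, and in each period

$$
r=\mu+V^Tf+\epsilon,\qquad f\sim\mathcal N(0,F),\quad \epsilon\sim\mathcal N(0,D), \tag{2}
$$

where $f\in\Re^m$ and $\epsilon\in\Re^n$ are independent. As in [10], the matrices $F\succ0$ and $D=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$ are known. After a linear change of the factors, we may take $F=I$.

A *market* is a pair $X=(\mu,V)$. We write $x_i=(\mu_i,V_i)\in\Re^{m+1}$, where $V_i$ is the $i$th column of $V$. Let $\mathcal M$ be the class of markets with $\|V_i\|\le L$ for all $i$ and with $\mu$ unrestricted. Here $\|\cdot\|$ is the Euclidean or operator norm. Let $e$ be the all-one vector. The RAR of a portfolio in $\Phi=\{\phi\ge0: e^T\phi=1\}$ is

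$$
G_X(\phi)=\mu^T\phi-\theta\|V\phi\|^2-\theta\phi^TD\phi. \tag{3}
$$

A *window* consists of $p$ observations of $(r,f)$, and a *rule* is a measurable map from windows to $\Phi$. Let $\phi$ and $\phi'$ be the outputs of a rule on two independent windows from the same market $X$. Its turnover and regret are

$$
T_X=\mathrm E\|\phi-\phi'\|_1\in[0,2],\qquad R_X=\max_\Phi G_X-\mathrm E\,G_X(\phi). \tag{4}
$$

We set $T=\sup_{X\in\mathcal M}T_X$ and $R=\sup_{X\in\mathcal M}R_X$. Our aim is to find $R^*(\alpha)$, the infimum of $R$ over all rules with $T\le\alpha$. All limits are taken under the following assumption.

**Assumption A.** *The numbers $m\ge1$, $\theta\ge0$, $L\ge0$ and $0<\underline\sigma\le\sigma$ are fixed, and $n\to\infty$. Moreover:*

*i) $\underline\sigma\le\sigma_i\le\sigma$ for all $i$, and there are index sets $\mathcal I=\mathcal I_n$ with $\log|\mathcal I|/\log n\to1$ and $\min_{i\in\mathcal I}\sigma_i\to\sigma$;*

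*ii) $p/\log^2n\to\infty$, and if $\theta>0$, then $\limsup\,(\log p/\log n)<2$.*

Condition i) says that the bound $\sigma$ is nearly attained by many assets. It holds, for example, when $D=\sigma^2I$. We define

$$
s=\sigma\sqrt{\frac{1+4\theta^2L^2}{p}},\qquad k=\lceil1+\theta\sqrt p\,\rceil,\qquad \ell=\log\frac nk. \tag{5}
$$

By ii), $s\log n\to0$, and $\ell$ is of exact order $\log n$.

We now record some standard facts about regression. Let $A\in\Re^{p\times(m+1)}$ have rows $(1,(f^t)^T)$. Let $\bar x_i=(\bar\mu_i,\bar V_i)$ be the least-squares estimate of $x_i$, and let $\hat\sigma_i^2$ be the unbiased estimate of $\sigma_i^2$. Then

$$
\bar x_i-x_i=\frac{\sigma_i}{\sqrt p}\,Cz_i,\qquad C=(A^TA/p)^{-1/2}, \tag{6}
$$

where the $z_i\sim\mathcal N(0,I)$ are independent of each other and of $A$. The formula for the mean of an inverse Wishart matrix gives $\mathrm E\operatorname{tr}C^2=1+m(p+1)/(p-m-2)$. Hence, with $\eta=\max_i\|\bar x_i-x_i\|$,

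$$
\|C-I\|=O_P(p^{-1/2}),\qquad \mathrm E\max_i\|z_i\|^2=O(\log n),\qquad \mathrm E\,\eta^2=O(s^2\log n). \tag{7}
$$

The $\hat\sigma_i$ are independent of $A$. Since $p\gg\log n$, chi-square tail bounds give $\max_i|\hat\sigma_i/\sigma_i-1|=o_P(1)$ and $\mathrm E\max_i\hat\sigma_i^2=O(1)$. None of these distributions depends on $X$. Finally, if $X\in\mathcal M$ and $\|x_i'-x_i\|\le\varrho$ for all $i$, then

$$
\max_\Phi|G_{X'}-G_X|\le(1+2\theta L)\varrho+\theta\varrho^2. \tag{8}
$$

The *robust portfolio* for an uncertainty set $\mathcal S$ maximizes $\inf_{X'\in\mathcal S}G_{X'}(\phi)$ over $\Phi$. The classical portfolio corresponds to $\mathcal S=\{(\bar\mu,\bar V)\}$.

Fix a confidence level $\omega\in(0,1)$. Let $c_n$ be the $\omega^{1/n}$-quantile of the $F$-distribution with $m+1$ and $p-m-1$ degrees of freedom. The separable set of [6], calibrated as in [10], is the product of the projections along $\mu_i$ and $V_i$ of the ellipsoids

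$$
\{x_i':\ \|A(x_i'-\bar x_i)\|^2\le(m+1)c_n\hat\sigma_i^2\},\qquad i=1,\dots,n.
$$

Our first proposition shows that this set gives a small regret. We will see in Section 5 that such a small regret forces the largest possible turnover.

**Proposition 2.1** *Under Assumption A, the classical portfolio and the robust portfolio for the separable set satisfy $R=O(s\sqrt{\log n})$.*

*Proof.* Since $1-\omega^{1/n}$ is of order $1/n$ and $p\gg\log n$, chi-square tail bounds give $c_n=O(\log n)$. Every $X'$ in the separable set, including $(\bar\mu,\bar V)$, satisfies

$$
\max_i\|x_i'-x_i\|\le\varrho:=\eta+\|C\|\sqrt{2(m+1)c_n/p}\;\max_i\hat\sigma_i,
$$

and $\mathrm E\varrho^2=O(s^2\log n)$. The loss in RAR is at most twice the right-hand side of (8), and the conclusion follows. ■

The joint ellipsoidal set of [10] is

$$
\mathcal S_{\mu,v}=\Big\{X':\ \sum_{i=1}^n\frac{\|A(x_i'-\bar x_i)\|^2}{\hat\sigma_i^2}\le\hat c(\omega)\Big\}. \tag{9}
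$$

The calibration in [10, (21)] satisfies $\hat c(\omega)/n\to m+1$, which is all that we use. The next proposition shows both the advantage and the drawback of this set.

**Proposition 2.2** *Let Assumption A hold with $D=\sigma^2I$. The robust portfolio for (9) satisfies $\limsup T_X\le2/\sqrt{\pi m}$ in the market $X=0$. However, $T\to2$ and $\liminf R/(s\sqrt{n/k})>0$.*

*Proof.* Let $Z,Z'$ be independent standard normal variables, and let $t_0$ solve $\mathrm E(Z-t_0)_+^2=m+1$. Fix $t\ge t_0$, and set

$$
s_0=\sigma/\sqrt p,\qquad M=\sqrt{\big(m+1-\mathrm E(Z-t)_+^2\big)\,n/k}.
$$

Consider the market with $V=0$, $\mu_i=s_0M$ for $i\le k$ and $\mu_i=0$ for $i>k$. Let $y=\bar\mu/s_0$ and $q=(y-te)_+$. Since $k=o(n)$, it follows from (6), (7) and the law of large numbers that, in probability,

$$
\|q\|^2/n\to m+1,\qquad e^Tq/n\to\mathrm E(Z-t)_+,\qquad \sum_{i\le k}q_i/n\to0.
$$

Uniformly in $\phi\in\Phi$, the worst-case mean return over (9) is

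$$
\bar\mu^T\phi-\Big(\hat c(\omega)(A^TA)^{-1}_{11}\sum_i\hat\sigma_i^2\phi_i^2\Big)^{1/2}
=s_0\big[y^T\phi-(1+o_P(1))\|q\|\|\phi\|\big].
$$

Since $y^T\phi\le t+q^T\phi$, the robust objective is at most

$$
s_0\big[t-\|q\|\|\phi\|\big(1-\cos\angle(\phi,q)-o_P(1)\big)\big].
$$

At $\phi^q=q/e^Tq$, the worst-case mean return is $s_0(t+o_P(1))$. Also, $\|\phi^q\|^2=O_P(1/n)$, and every $X'\in\mathcal S_{\mu,v}$ satisfies

$$
\|V'\phi^q\|\le\eta+\|C\|\sqrt{\hat c(\omega)/p}\;\|\phi^q\|\max_i\hat\sigma_i.
$$

Thus the variance terms at $\phi^q$ are at most $\theta\,O_P(\log n/p+1/n)=o_P(s_0)$, and the optimal value is at least $s_0(t-o_P(1))$.

On $\Phi$ we have $\|q\|\|\phi\|\ge\|q\|/\sqrt n$, so the robust portfolio $\phi$ satisfies $\angle(\phi,q)=o_P(1)$. By the Cauchy–Schwarz inequality, the $\ell_1$ distance between $(\|q\|/\|\phi\|)\phi$ and $q$ is then $o_P(n)$. Hence $\|\phi-\phi^q\|_1=o_P(1)$, and

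$$
T_X\to\frac{\mathrm E|(Z-t)_+-(Z'-t)_+|}{\mathrm E(Z-t)_+}. \tag{10}
$$

For $t=t_0$ we have $X=0$. The numerator of (10) is at most $\mathrm E|Z-Z'|=2/\sqrt\pi$. The denominator is at least $\sqrt m$, because $\operatorname{Var}(Z-t_0)_+\le1$. This proves the first claim.

For every $t\ge t_0$, the limit (10) is at least $2\mathrm P(Z\le t)$. Letting $t\to\infty$ gives $T\to2$.

Finally, fix $t>t_0$. The total weight of $\phi$ on the first $k$ assets tends to zero in probability, so $\mathrm E\,G_X(\phi)\le o(s_0M)$. Equal weights on those assets give the RAR $s_0M-\theta\sigma^2/k=s_0(M-O(1))$. The last claim follows. ■

## 3 A new joint uncertainty set and its cone programming reformulation

In this section, we introduce the new uncertainty set and compute the worst-case RAR over it. Then we reformulate the robust problem as a cone program.

Fix $b>0$, $K>0$ and an integer $J\ge1$, and let $\beta_j=jb/J$. For $g\in\Re^n$, let $\pi^\beta(g)\in\Phi$ have components proportional to $\exp(\beta g_i)$. We define

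$$
\Psi(g)=\frac1J\sum_{j=1}^J\frac1{\beta_j}\log\Big(\frac1n\sum_{i=1}^n\exp(\beta_jg_i)\Big),
\qquad\text{so that}\quad\nabla\Psi(g)=\frac1J\sum_{j=1}^J\pi^{\beta_j}(g). \tag{11}
$$

The conjugate of a sum of finite convex functions is the infimal convolution of their conjugates. Therefore $\Psi^*=+\infty$ outside $\Phi$, and for $\phi\in\Phi$,

$$
\Psi^*(\phi)=\min\Big\{\frac1J\sum_{j,i}\frac{\phi^j_i\log(n\phi_i^j)}{\beta_j}:\ \phi^1,\dots,\phi^J\in\Phi,\ \ \frac1J\sum_j\phi^j=\phi\Big\}. \tag{12}
$$

The quantity $\beta(g-g')^T(\pi^\beta(g)-\pi^\beta(g'))$ is the sum of the two relative entropies between $\pi^\beta(g)$ and $\pi^\beta(g')$. Pinsker's and Jensen's inequalities thus give

$$
(g-g')^T\big(\nabla\Psi(g)-\nabla\Psi(g')\big)\ge\frac1b\|\nabla\Psi(g)-\nabla\Psi(g')\|_1^2. \tag{13}
$$

Now let $\Psi_K(a)=\min_g\{\Psi(g)+\|a-g\|^2/(2K)\}$. This function is convex and nondecreasing. It satisfies $\Psi_K(a+te)=\Psi_K(a)+t$ and $\Psi_K^*=\Psi^*+\frac K2\|\cdot\|^2$. For a candidate market $X'=(\mu',V')$, we set

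$$
a_i(X')=\frac{\bar\mu_i-\mu'_i}{s}+\frac{\|\bar V_i-V'_i\|^2}{s^2},\qquad i=1,\dots,n. \tag{14}
$$

Our uncertainty set is the closed convex set

$$
\mathcal S_b=\{X':\ \Psi_K(a(X'))\le c(\omega)\}. \tag{15}
$$

It is unbounded, since it places no upper bound on the means. This does no harm to a long-only investor.

We take $c(\omega)$ to be the $\omega$-quantile of $\Psi_K(a(X))$ at the true market $X$. By (6), the distribution of this variable does not depend on $X$ and can be simulated. It has no atoms. Indeed, $\bar\mu$ has a density given $(A,\bar V)$, and each level set of $\Psi_K$ has measure zero because it meets every line parallel to $e$ once. Hence $\mathcal S_b$ has confidence level exactly $\omega$.

In the following lemma, we evaluate the worst-case RAR.

**Lemma 3.1** *Suppose that $\theta s<1$. Let $\theta_1=\theta/(1-\theta s)$ and $\Sigma=\theta_1\bar V^T\bar V+\theta D+\frac{sK}2I$. Then, for every $\phi\in\Phi$,*

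$$
\inf_{X'\in\mathcal S_b}G_{X'}(\phi)=\bar\mu^T\phi-\phi^T\Sigma\phi-s\Psi^*(\phi)-s\,c(\omega). \tag{16}
$$

*Proof.* We parametrize $X'$ by $a=a(X')$ and $W=V'-\bar V$. The only constraint is $\Psi_K(a)\le c(\omega)$, and

$$
G_{X'}(\phi)=\bar\mu^T\phi-\theta\phi^TD\phi-s\,a^T\phi+\Big[\frac1s\sum_i\phi_i\|W_i\|^2-\theta\|\bar V\phi+W\phi\|^2\Big].
$$

The expression $a^T\phi-\Psi_K(a)$ is invariant under translation along $e$. So the supremum of $a^T\phi$ under the constraint is $c(\omega)+\Psi_K^*(\phi)$.

Next, $\sum_i\phi_i\|W_i\|^2\ge\|W\phi\|^2$, with equality when all columns of $W$ coincide. The minimum of the bracket is therefore

$$
\min_w\big\{\|w\|^2/s-\theta\|\bar V\phi+w\|^2\big\}=-\theta_1\|\bar V\phi\|^2.
$$

These two facts give (16). ■

Let $\mathcal L^{n+2}$ be the second-order cone, and let $\mathcal K_{\exp}$ be the closure of $\{(x,y,z):y>0,\ x\ge y\exp(z/y)\}$.

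**Theorem 3.2** *Suppose that $\theta s<1$. The robust portfolio $\hat\phi$ for $\mathcal S_b$ is unique and does not depend on $\omega$. It is obtained from the cone programming problem*

$$
\begin{array}{cl}
\max\limits_{\phi,\phi^j,u,t}&\displaystyle\bar\mu^T\phi-t+\frac sJ\sum_{j,i}\frac{u_{ij}}{\beta_j}\\[2mm]
\text{s.t.}&(1/n,\ \phi_i^j,\ u_{ij})\in\mathcal K_{\exp}\quad\text{for all } i,j,\\[1mm]
&(1+t,\ 1-t,\ 2\Sigma^{1/2}\phi)\in\mathcal L^{n+2},\\[1mm]
&\phi=\frac1J\sum_j\phi^j,\qquad \phi^1,\dots,\phi^J\in\Phi.
\end{array} \tag{17}
$$

*Proof.* The two cone constraints say that $u_{ij}\le-\phi_i^j\log(n\phi_i^j)$ and $\phi^T\Sigma\phi\le t$. The conclusion follows from (12), Lemma 3.1 and $\Sigma\succ0$. ■

## 4 Turnover and regret of the robust portfolio

In this section, we bound the turnover and regret of $\hat\phi$. We begin with a Gaussian identity that is also used in Section 5. Let $Z\sim\mathcal N(0,1)$, and define

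$$
h(z)=2\operatorname{erf}(z/\sqrt2),\qquad \tau(\beta)=\mathrm E\,h(\beta+Z)=2\operatorname{erf}(\beta/2),\qquad \bar\tau(b)=\frac1b\int_0^b\tau(\beta)\,d\beta. \tag{18}
$$

The function $\bar\tau$ increases from 0 to 2 on $(0,\infty)$. We denote its inverse by $b(\alpha)$, in agreement with (1). The next lemma gives the standard solution of Stein's equation for $h$ (see [4]).

**Lemma 4.1** *There is a smooth function $S(z,\beta)$ with $0\le S\le2$, $|\partial_zS|\le1$ and $|\partial_\beta S|\le1$ such that*

$$
h(z)-\tau(\beta)=(z-\beta)S(z,\beta)-\partial_zS(z,\beta). \tag{19}
$$

*Consequently, every bounded Lipschitz function $w$ satisfies*

$$
\mathrm E[w(Z)h(Z)]=\tau(\beta)\,\mathrm E\,w(Z)+\mathrm E\big[(w'(Z)-\beta w(Z))S(Z,\beta)\big]. \tag{20}
$$

*Proof.* Let $Y_t=tz+(1-t)\beta+\sqrt{1-t^2}\,Z$ and $S(z,\beta)=\int_0^1\mathrm E\,h'(Y_t)\,dt$. The bounds follow from $0\le h'\le2$ and $|h''|\le1$. Gaussian integration by parts gives

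$$
\frac d{dt}\mathrm E\,h(Y_t)=(z-\beta)\,\mathrm E\,h'(Y_t)-t\,\mathrm E\,h''(Y_t).
$$

Integrating over $[0,1]$ yields (19). A second integration by parts yields (20). ■

We next study an auxiliary problem. Let $\Delta\succeq KI$ be diagonal, and let $Q\succeq0$ have rank at most $m$. For $y\in\Re^n$, define

$$
\Gamma_y(\phi)=y^T\phi-\tfrac12\phi^T(\Delta+Q)\phi,\qquad \phi(y)=\arg\max_{\phi\in\Phi}\{\Gamma_y(\phi)-\Psi^*(\phi)\}. \tag{21}
$$

The optimality condition is

$$
\phi(y)=\nabla\Psi(g),\qquad g=y-(\Delta+Q)\phi(y). \tag{22}
$$

Let $\phi^j$ be the minimizers in (12) at $\phi(y)$, and put $\psi_{ij}(y)=\phi_i^j/J$. The following lemma shows that, up to a small total error, $\psi_{ij}$ responds only to $y_i$, at a relative rate of at most $\beta_j$. We write $e_i$ for the $i$th coordinate vector.

**Lemma 4.2** *The map $\psi$ is smooth with bounded Jacobian, and*

$$
\nabla\psi_{ij}=\kappa_i\beta_j\psi_{ij}\,e_i+\varepsilon_{ij},\qquad 0\le\kappa_i\le1,\qquad \sum_{i,j}\|\varepsilon_{ij}\|\le\sqrt{\frac{b(J+m)}K}, \tag{23}
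$$

*where $\kappa_i$ and $\varepsilon_{ij}$ depend on $y$. Moreover, the Jacobian of $\phi(y)$ is positive semidefinite and has trace at most $b$.*

*Proof.* Let $U\in\Re^{n\times nJ}$ represent summation over $j$. Then $\psi(y)$ maximizes the strictly concave function

$$
\Gamma_y(U\psi)-\sum_{i,j}\beta_j^{-1}\psi_{ij}\log(nJ\psi_{ij})
$$

subject to $\psi\ge0$ and $\sum_i\psi_{ij}=1/J$ for all $j$. The entropy has infinite slope at zero, so $\psi(y)>0$. We set

$$
\Omega=\operatorname{diag}(\beta_j\psi_{ij}),\qquad H_0=\Omega^{-1}+U^T\Delta U,\qquad H=H_0+U^TQU,
$$

and note that $\operatorname{tr}\Omega\le b$. Let the columns of $N$ form a basis of $\{x:\sum_ix_{ij}=0\text{ for all }j\}$. By the implicit function theorem, $\psi$ is smooth with Jacobian

$$
N(N^THN)^{-1}N^TU^T=H_0^{-1/2}\,\Pi\,H_0^{-1/2}U^T,\qquad \Pi=H_0^{1/2}N(N^THN)^{-1}N^TH_0^{1/2}.
$$

Since $H\succeq H_0$, we have $0\preceq\Pi\preceq I$. Together with $H_0^{-1}\preceq\Omega$, this shows that the Jacobian is bounded. It also shows that the Jacobian of $\phi=U\psi$ lies between $0$ and $U\Omega U^T$, whose trace is $\operatorname{tr}\Omega\le b$.

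If $x$ is in the range of $N$ and $QUx=0$, then $Hx=H_0x$, and so $\Pi H_0^{1/2}x=H_0^{1/2}x$. Hence $I-\Pi$ has rank at most $J+m$, and its Frobenius norm is at most $\sqrt{J+m}$.

We now split the Jacobian of $\psi$ as

$$
H_0^{-1}U^T-H_0^{-1/2}(I-\Pi)H_0^{-1/2}U^T.
$$

The matrix $H_0$ is block diagonal, with one block per asset. By the Sherman–Morrison formula, row $(i,j)$ of the first term is $\kappa_i\beta_j\psi_{ij}e_i^T$, where $\kappa_i=(1+\Delta_{ii}\sum_j\beta_j\psi_{ij})^{-1}$. Let $\varepsilon_{ij}^T$ be the rows of the remainder. By the Cauchy–Schwarz inequality,

$$
\sum_{i,j}\|\varepsilon_{ij}\|\le\sqrt{\operatorname{tr}\Omega}\;\|\Omega^{-1/2}H_0^{-1/2}\|\;\|I-\Pi\|_F\;\|H_0^{-1/2}U^T\|.
$$

The second factor is at most 1 because $\Omega^{-1}\preceq H_0$. The last is at most $K^{-1/2}$ because $KU^TU\preceq H_0$. This proves (23). ■

We now bound the turnover in the auxiliary problem. We use the Maurey–Pisier inequality [15]: if $Z,Z'$ are independent standard normal vectors and $w$ is smooth with bounded gradient, then $\mathrm E|w(Z)-w(Z')|\le\sqrt{\pi/2}\;\mathrm E\|\nabla w(Z)\|$.

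**Lemma 4.3** *Let $y$, $\Delta$ and $Q$ be nonrandom. Let $\zeta$ have independent centered normal components with variances at most 1, and let $\zeta'$ be an independent copy. Then*

$$
\mathrm E\|\phi(y+\zeta)-\phi(y+\zeta')\|_1\le\bar\tau(b)+\frac2J+8\sqrt{\frac{b(J+m)}K},
\qquad \mathrm E\,\zeta^T\phi(y+\zeta)\le b. \tag{24}
$$

*Proof.* The second inequality follows from Gaussian integration by parts and the last claim of Lemma 4.2.

For the first, write $\zeta_i=\nu_iZ_i$ with $0\le\nu_i\le1$. Fix $(i,j)$ and regard $\psi_{ij}(y+\zeta)$ as a function of $Z$. Let $\bar\varepsilon=\mathrm E\|\varepsilon_{ij}(y+\zeta)\|$. We pass from $Z$ to $Z'$ in two steps.

First we resample all coordinates except the $i$th. By (23) and the Maurey–Pisier inequality, applied conditionally on $Z_i$, the expected absolute change is at most $2\bar\varepsilon$.

Next we hold those coordinates fixed and resample the $i$th. Let $w$ be the resulting function of one variable. By (23),

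$$
-\|\varepsilon_{ij}\|\le w'\le\beta_jw+\|\varepsilon_{ij}\|. \tag{25}
$$

Let $\gamma$ be the standard normal density. The probability that $z$ lies between $Z_i$ and $Z_i'$ is

$$
2\,\mathrm P(Z_i\le z)\,\mathrm P(Z_i>z)=S(z,0)\gamma(z),
$$

since both sides vanish at $-\infty$ and have derivative $-h\gamma$. Also, $|w'|\le w'+2\|\varepsilon_{ij}\|$ by (25). We apply (20) first with $\beta=0$ and then with $\beta=\beta_j$, and average over the fixed coordinates. This gives

$$
\begin{aligned}
\mathrm E|w(Z_i)-w(Z_i')|&\le\mathrm E\big[|w'(Z_i)|\,S(Z_i,0)\big]\\
&\le\mathrm E[w(Z_i)h(Z_i)]+4\bar\varepsilon\\
&\le\tau(\beta_j)\,\mathrm E\,\psi_{ij}+6\bar\varepsilon.
\end{aligned}
$$

We add the two steps and sum over $(i,j)$. The conclusion follows from (23), $\sum_i\psi_{ij}=1/J$ and $\frac1J\sum_j\tau(\beta_j)\le\bar\tau(b)+2/J$. ■

The next lemma bounds the loss caused by the penalty $\Psi^*$. Its leading term involves the largest $\beta_j$, whereas the turnover in (24) is an average over all $\beta_j$. This is the gain from the averaging in (11).

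**Lemma 4.4** *Suppose that $\Delta\succeq\delta I$ with $\delta>0$. Then, for every $y$ and every integer $1\le q\le n$,*

$$
\max_\Phi\Gamma_y-\Gamma_y(\phi(y))\le\frac1b\log\Big(1+\frac nq\Big)+\frac{(q-1)J^2\log^2n}{2b^2\delta}. \tag{26}
$$

*Proof.* Let $\phi=\phi(y)$, and let $g=\nabla\Gamma_y(\phi)$ as in (22). Let $g_{(q)}$ be the $q$th largest component of $g$. We set

$$
t=\max\{g_{(q)},\ g_{(1)}-(\log n)/\beta_1\},\qquad d_i=(t-g_i)_+.
$$

For any $\chi\in\Phi$, strong concavity gives

$$
\Gamma_y(\chi)-\Gamma_y(\phi)\le(g-te)^T(\chi-\phi)-\frac\delta2\|\chi-\phi\|^2\le d^T\phi+\frac1{2\delta}\sum_i(g_i-t)_+^2.
$$

At most $q-1$ components of $g$ exceed $t$, each by at most $J(\log n)/b$. This yields the second term of (26).

It remains to bound $d^T\phi$. For $\beta\ge\beta_1$, we have $\sum_{i:g_i\ge t}\exp(\beta(g_i-t))\ge q$, because either the sum has at least $q$ terms or its largest term is at least $n$. Hence

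$$
d^T\pi^\beta(g)\le-\lambda'(\beta),\qquad\text{where}\quad\lambda(\beta)=\log\Big(q+\sum_{i:g_i<t}\exp(-\beta d_i)\Big).
$$

The function $\lambda$ is convex, so $-\lambda'$ is nonincreasing. By (11) and (22),

$$
d^T\phi\le-\frac1J\sum_j\lambda'(\beta_j)\le\frac{\lambda(0)-\lambda(b)}b\le\frac1b\log\Big(1+\frac nq\Big).
$$

This completes the proof. ■

In the following theorem, we return to the factor model, where the loadings are estimated as well.

**Theorem 4.5** *Let Assumption A hold. Fix $b>0$, and take $J=\lceil(\log n)^{1/4}\rceil$ and $K=(\log n)^{3/4}$. Then the robust portfolio for $\mathcal S_b$ satisfies*

$$
\limsup T\le\bar\tau(b),\qquad \limsup\frac{R}{s\ell}\le\frac1b.
$$

*Proof.* For large $n$, we have $\theta s<1$ and $\theta_1-\theta=O(s)$. All estimates below are uniform in $X\in\mathcal M$. Let $\Delta=KI+2\theta D/s$. By Lemma 3.1, $\hat\phi$ solves (21) with $y=\bar\mu/s$ and $Q=2\theta_1\bar V^T\bar V/s$.

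We first bound the regret. We apply Lemma 4.4 with $q=\lceil k/\log^3n\rceil$ and $\delta=K+2\theta\underline\sigma^2/s$. Since $k=O(\delta)$, the right-hand side of (26) is at most $\ell/b+O(\log\log n)$. Moreover, (7) and (8) give

$$
\mathrm E\max_\Phi|s\Gamma_y-G_X|\le O(s\sqrt{\log n})+(\theta_1-\theta)\,\mathrm E(L+\eta)^2+\frac{sK}2=O(sK).
$$

Therefore $R\le s\ell/b+O(sK)$, and $K=o(\ell)$.

To bound the turnover, we compare $\hat\phi$ with a portfolio to which Lemma 4.3 applies. From now on, $\phi(\cdot)$ refers to (21) with the same $\Delta$ and the nonrandom matrix $Q=2\theta_1V^TV/s$. We define

$$
\phi^0=\phi(\mu/s),\qquad v=(1,-2\theta V\phi^0),\qquad \zeta_i=\frac{\sigma_i\,v^Tz_i}{s\sqrt p},\qquad \tilde\phi=\phi(\mu/s+\zeta).
$$

The $\zeta_i$ are independent centered normal variables. Their variances are at most 1 because $\|V\phi^0\|\le L$. By Lemma 4.3, the turnover of $\tilde\phi$ is at most $\bar\tau(b)+o(1)$. So it suffices to show that $\mathrm E\|\hat\phi-\tilde\phi\|_1\to0$.

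Applying (13) and (22) to $\tilde\phi$ and $\phi^0$, we obtain

$$
\frac{2\theta_1}s\|V(\tilde\phi-\phi^0)\|^2\le\zeta^T(\tilde\phi-\phi^0).
$$

By (24), the right-hand side has expectation at most $b$. Hence the bounded vector $\tilde v=(1,-2\theta_1V\tilde\phi)$ satisfies $\mathrm E\|\tilde v-v\|^2=O(s)$. Together with (7), this gives

$$
\|C\tilde v-v\|=O_P(\sqrt s). \tag{27}
$$

Now let $d=\hat\phi-\tilde\phi$ and $W=\bar V-V$. We apply (13) to the optimality conditions of $\hat\phi$ and $\tilde\phi$, and drop the nonpositive term $-s\,d^T\Delta d$. This yields

$$
\begin{aligned}
\frac sb\|d\|_1^2&\le(\bar\mu-\mu-s\zeta)^Td-2\theta_1\Big[\|\bar Vd\|^2+(W\tilde\phi)^T\bar Vd+(V\tilde\phi)^TWd\Big]\\
&\le\sum_id_i\,\frac{\sigma_i}{\sqrt p}\,(C\tilde v-v)^Tz_i+\frac{\theta_1\eta^2}2.
\end{aligned}
$$

In the second step we used (6) and

$$
\|\bar Vd\|^2+(W\tilde\phi)^T\bar Vd\ge-\|W\tilde\phi\|^2/4\ge-\eta^2/4.
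$$

Since $\|d\|_1\le2$, it follows from (7) and (27) that

$$
\|d\|_1^2=O_P\big(\sqrt{s\log n}+s\log n\big)=o_P(1).
$$

As $\|d\|_1$ is bounded, its expectation tends to zero. ■

## 5 Lower bound for all portfolio rules

In this section, we show that no rule, robust or not, improves on Theorem 4.5. As in fingerprinting arguments [16, 3], we draw the market at random and correlate the output with the noise. The sharp constant comes from using the test function $h$ together with a prior adapted to $\tau$.

We first establish a lemma about posterior expectations.

**Lemma 5.1** *Let $\xi$ have a density proportional to $\exp(-\int_0^xB)$, where $B$ is bounded and $\lambda$-Lipschitz. Let $Z\sim\mathcal N(0,1)$ be independent of $\xi$, and let $\rho>0$. Then*

$$
\big|\mathrm E\big[h(Z)-\tau(\rho B(\xi))\ \big|\ \xi+\rho Z\big]\big|\le\rho^2\lambda.
$$

*Proof.* We condition on $\xi+\rho Z=y$ and put $\beta(z)=\rho B(y-\rho z)$. The conditional density of $Z$ has Gaussian tails and logarithmic derivative $\beta(z)-z$. Integration by parts under this density gives

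$$
\mathrm E\big[(Z-\beta(Z))\,S(Z,\beta(Z))\big]=\mathrm E\big[\partial_zS(Z,\beta(Z))+\beta'(Z)\,\partial_\beta S(Z,\beta(Z))\big].
$$

By (19), the expectation in the lemma equals $\mathrm E[\beta'(Z)\,\partial_\beta S(Z,\beta(Z))]$. The conclusion follows from $|\beta'|\le\rho^2\lambda$ and $|\partial_\beta S|\le1$. ■

**Theorem 5.2** *Let Assumption A hold, and fix $\alpha\in(0,2)$. Every sequence of rules with $\limsup T\le\alpha$ satisfies*

$$
\liminf\frac R{s\ell}\ge\frac1{b(\alpha)}.
$$

*Proof.* Let $b=b(\alpha)$ and $\ell'=\log(|\mathcal I|/k)$. Then $\tau(b)>\alpha$ and $\ell'=(1+o(1))\ell$.

We first construct the prior. Define $\Lambda$ and $\xi^*$ by

$$
\Lambda b\,(\tau(b)-\alpha)=\ell'-2\log\ell',\qquad \xi^*=\Lambda\tau(b). \tag{28}
$$

Both are of exact order $\log n$. Let $B(x)=\tau^{-1}(x/\Lambda)$ for $|x|\le\xi^*$, and let $B(x)=b\operatorname{sign}(x)$ otherwise. Then $|B|\le b$, the function $B$ is $1/(\Lambda\tau'(b))$-Lipschitz, and

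$$
\min\{x,\xi^*\}\le\Lambda\tau(B(x)),\qquad \int_0^{\xi^*}B=\Lambda\int_0^b\beta\tau'(\beta)\,d\beta=\ell'-2\log\ell'. \tag{29}
$$

Let $\xi_i$, $i\in\mathcal I$, be independent with density $c_\Lambda^{-1}\exp(-\int_0^xB)$, and let $\xi_i=0$ for $i\notin\mathcal I$. The normalizing constant satisfies $2/b\le c_\Lambda\le2\xi^*+2/b$. For $i\in\mathcal I$ and $t\ge0$, (29) gives

$$
|\mathcal I|\;\mathrm P(\xi_i\ge\xi^*+t)=\frac{k\,\ell'^2}{b\,c_\Lambda}\exp(-bt). \tag{30}
$$

Let $\mathcal E$ be the event that

$$
\#\{i:\xi_i\ge\xi^*\}\ge k,\qquad \max_i|\xi_i|\le\xi^*+\frac{2\log n}b,\qquad \sum_i\big(\xi_i-\xi^*-\sqrt{\ell'}\big)_+^2\le k. \tag{31}
$$

By (30), the count in (31) is binomial with mean at least a constant times $k\ell'$, and the sum in (31) has mean $o(k)$. Chebyshev's inequality, a union bound and Markov's inequality, applied to the three conditions in turn, show that $\mathrm P(\mathcal E)\to1$.

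We next associate a market $X$ with $\xi$. Let $L'=L(1-\sqrt{s\log n})$, and set

$$
x^0=(0,L',0,\dots,0),\qquad v=(1,-2\theta L',0,\dots,0),\qquad u=\frac{s\,v}{\|v\|^2},\qquad x_i=x^0+\xi_iu.
$$

On $\mathcal E$, we have $|\xi_iu_2|=L\cdot O(s\log n)$, so $X\in\mathcal M$ for large $n$. Since $v^Tu=s$,

$$
G_X(\phi)=-\theta L'^2+s\,\xi^T\phi-\theta(u_2\,\xi^T\phi)^2-\theta\phi^TD\phi.
$$

On $\mathcal E$, the third term is $O(s^2\log^2n)=o(s\ell)$. Also, $\theta\sigma^2/k=O(s)$. Putting equal weights on $k$ assets with $\xi_i\ge\xi^*$, we see that on $\mathcal E$,

$$
\max_\Phi G_X\ge-\theta L'^2+s\xi^*-o(s\ell). \tag{32}
$$

In the other direction, (29) and (31) imply that on $\mathcal E$, for all $\phi\in\Phi$,

$$
\xi^T\phi\le\Lambda\sum_i\phi_i\tau(B(\xi_i))+\sqrt{\ell'}+\sqrt k\,\|\phi\|.
$$

Since $k\le2+\theta\sqrt p$, completing the square gives

$$
s\sqrt k\,\|\phi\|-\theta\phi^TD\phi\le\sqrt2\,s+\frac{s^2\sqrt p}{4\underline\sigma^2}=O(s).
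$$

Hence, on $\mathcal E$,

$$
G_X(\phi)\le-\theta L'^2+s\Lambda\sum_i\phi_i\tau(B(\xi_i))+o(s\ell). \tag{33}
$$

It remains to bound the sum in (33) by the turnover. Let $\phi$ be the output of the rule, and let $\epsilon_i\in\Re^p$ be the residual vector of asset $i$ in the window. We define

$$
Z_i=\frac{\epsilon_i^TAu}{\sigma_i\|Au\|},\qquad \rho_i=\frac{\sigma_i}{\|Au\|}.
$$

Given $(\xi,A)$, the $Z_i$ are independent standard normal variables. Let $\phi'$ and $Z_i'$ come from a second window in the same market. Since $2\,\mathrm E\operatorname{sign}(z-Z_i')=h(z)$, symmetry gives

$$
T_X\ge\sum_{i\in\mathcal I}\mathrm E\big[(\phi_i-\phi_i')\operatorname{sign}(Z_i-Z_i')\ \big|\ \xi\big]=\sum_{i\in\mathcal I}\mathrm E\big[\phi_i\,h(Z_i)\ \big|\ \xi\big]. \tag{34}
$$

The observed return vector of asset $i$ is $Ax^0+\xi_iAu+\epsilon_i$. Given $A$, observing it is equivalent to observing $\xi_i+\rho_iZ_i$ and the component of $\epsilon_i$ orthogonal to $Au$. That component and the returns of the other assets are independent of $(\xi_i,Z_i)$ given $A$. Thus Lemma 5.1 and $|\tau'|\le2$ give, for $i\in\mathcal I$,

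$$
\big|\mathrm E\big[h(Z_i)-\tau(B(\xi_i))\ \big|\ \text{window}\big]\big|\le\min\Big\{4,\ \frac{\rho_i^2}{\Lambda\tau'(b)}+2b\,|\rho_i-1|\Big\}. \tag{35}
$$

We have $\sqrt p\,\|u\|\to\sigma$. By (7) and Assumption A, $\max_{i\in\mathcal I}|\rho_i-1|=o_P(1)$. So the maximum of the right-hand side of (35) over $\mathcal I$ has expectation $o(1)$.

The portfolio $\phi$ is a function of the window, its weights sum to one, and $\tau(B(\xi_i))=0$ for $i\notin\mathcal I$. Averaging (34) over the prior and using (35), we obtain

$$
\mathrm E\sum_i\phi_i\tau(B(\xi_i))\le\mathrm E\,T_X+o(1)\le T+2\mathrm P(\mathcal E^c)+o(1)\le\alpha+o(1).
$$

The sum on the left lies in $[-2,2]$, so the same bound holds conditionally on $\mathcal E$. Combining this with (28), (32) and (33), we conclude that

$$
R\ge\mathrm E[R_X\mid\mathcal E]\ge s\Lambda(\tau(b)-\alpha)-o(s\ell)=(1-o(1))\,\frac{s\ell}b.
$$

This completes the proof. ■

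We can now establish (1).

**Theorem 5.3** *Under Assumption A, for every fixed $\alpha\in(0,2)$,*

$$
R^*(\alpha)=(1+o(1))\,\frac{s\ell}{b(\alpha)}.
$$

*The same formula holds if only robust portfolios for the sets (15) are allowed. Moreover, the classical portfolio and the robust portfolio for the separable set satisfy $T\to2$.*

*Proof.* The lower bound follows from Theorem 5.2. For any fixed $b<b(\alpha)$, Theorem 4.5 gives a robust portfolio with $T\le\alpha$ for large $n$ and $R\le(1+o(1))s\ell/b$. Letting $b\uparrow b(\alpha)$ yields the upper bound.

Suppose that one of the last two portfolios had $T\le\alpha<2$ for infinitely many $n$. For those $n$ its regret would be at least $R^*(\alpha)$, which is of order $s\log n$. This contradicts Proposition 2.1. ■

Integration by parts in (18) gives

$$
\bar\tau(b)=2\operatorname{erf}(b/2)-\frac4{b\sqrt\pi}\big(1-\exp(-b^2/4)\big).
$$

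Thus $1/b(\alpha)\sim1/(\sqrt\pi\,\alpha)$ as $\alpha\to0$, and $1/b(\alpha)\sim\sqrt\pi\,(2-\alpha)/4$ as $\alpha\to2$.

We finally compare the optimum with a single entropy penalty. Let $\theta=0$ and $D=\sigma^2I$, and consider the rule $\pi^\beta(\bar\mu/s)$ for a fixed $\beta>0$. When $\mu=0$, the law of large numbers shows that its turnover tends to

$$
\frac{\mathrm E|\exp(\beta Z)-\exp(\beta Z')|}{\mathrm E\exp(\beta Z)}=\frac{\mathrm E[\exp(\beta Z)h(Z)]}{\mathrm E\exp(\beta Z)}=\tau(\beta).
$$

If one mean is raised to $c\,s(\log n)/\beta$ with $0<c<1$, the weight of that asset still tends to zero. Hence $\liminf R/(s\ell)\ge1/\beta$. Since $\tau$ is concave on $[0,\infty)$, we have $\bar\tau(b)\le\tau(b/2)$. So $\tau(\beta)\le\alpha$ forces $\beta\le b(\alpha)/2$, and the regret is asymptotically at least twice $R^*(\alpha)$.

## 6 Concluding Remarks

In this paper, we determined the leading-order trade-off between worst-case turnover and worst-case regret for long-only portfolios in a large Gaussian factor model satisfying Assumption A. Without a limit on turnover, regret of order $\sqrt{(\log n)/p}$ is achievable. Keeping any fixed fraction of the portfolio from one window to the next, on average and in every market, raises it to order $(\log n)/\sqrt p$. A robust portfolio attains the best constant, so nothing is lost to leading order by staying within robust optimization. Its turnover is governed by the shape of the uncertainty set and does not depend on the confidence level.

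These results are asymptotic, and the error term in (24) decays only like $(\log n)^{-1/4}$ for our choice of $J$ and $K$. They therefore do not predict the ranking of the methods for about fifty assets, as in [10], and we have made no computational comparison. In addition, the lower bound concerns rules that see one window and not the current holdings. It would be interesting to determine: i) the corresponding trade-off for overlapping windows; and ii) the effect of correlated residuals on the factor $\log(n/k)$.
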